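# Discrete-Time Explicit Reference Governor for Non-Convex Constraints, with Logarithmic Expected Settling Time on Uniform Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit reference governor (ERG) enforces constraints on a pre-stabilized system by moving its reference according to a closed-form law. The discrete-time ERG of Momani and Hosseinzadeh requires convexity and has no settling-time bound. This paper keeps their plant assumptions, Euler update and step limit, and chooses the direction of motion by a Metropolis rule. The constraints enter only through a Lipschitz clearance function, and they are satisfied in every realization. If the admissible set is connected, every admissible reference is reached in finite time with probability one. If, in addition, the plant is exponentially stable and the set satisfies a uniform-domain condition with constant $A$, the expected settling time is $O(A^{m+1+3\alpha}(1+J))$. Here $m$ is the reference dimension, $\alpha\in(0,1]$ is a design parameter, and $J$ is logarithmic in the initial distance and the inverse endpoint clearances. Examples show that the factor $J$ is necessary. For $m\ge2$, no governor with boundedly many local constraint evaluations per sample can bring the exponent of $A$ below $m$.

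## 1. Introduction

Reference governors protect a stabilized loop from constraint violation by modifying its set-point [2]. Most of them solve an optimization problem at every sample. The ERG [3] instead moves the reference along a vector field, at a speed set by a safety margin, which suits processors with little computing power.

Momani and Hosseinzadeh [1] studied the Euler implementation of the ERG with a time-varying gain. Their main theorem asserts constraint satisfaction and asymptotic convergence to the desired reference, or to an admissible approximation of it. It gives no rate, and its convergence argument uses convexity of the admissible set. More general constraints are left there for future work.

Several schemes handle particular non-convex constraints. The continuous-time ERGs of [4, 5] treat intersections and unions of concave constraints. The closed-form governor of [6] converges to a set of stationary points, and to the target under convexity. The governor of [7] converges in finite time for linear plants and connected unions of polytopes, using offline invariant sets, a graph search and online optimization. The governor of [8] needs a feedback planner as input. Hybrid navigation laws cover non-convex obstacles in the plane and convex obstacles in higher dimensions [9].

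Randomization is an established way of leaving local traps [10, 11]. Elamvazhuthi [12] recently used reflected noise to stabilize a target in smooth compact non-convex domains, and pointed to metastability and the expected arrival time as remaining issues.

This paper removes convexity from the theorem of [1] and bounds the settling time. Given a Lipschitz clearance function and an initial condition with non-negative safety margin, we prove the following.

- A closed-form randomized ERG is always safe. It reaches every reference in the admissible component of its starting point in finite time almost surely.
- For exponentially stable plants, the expected settling time is polynomial in the length-to-clearance ratio of any connecting path. Under a uniform-domain condition it is logarithmic in the initial distance and the inverse endpoint clearances. That condition covers all bounded connected sets defined by smooth constraints with the usual constraint qualification.
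- If the desired reference is inadmissible and the admissible set is connected, a preliminary scan supplies a substitute. It is at least as close as every reference with a prescribed clearance.

Section 5 gives lower bounds. We know of no earlier governor with a logarithmic settling-time bound on this class of non-convex sets.

Several ingredients are borrowed. The acceptance rule is that of Metropolis and Hastings [13]. Walks with steps proportional to the boundary distance were analyzed for convex bodies in [14]. Lemmas 2 and 3 adapt the chain-of-balls method for weighted Poincaré inequalities [15], which [16] applies to Metropolis chains on John domains. The quantity $J$ is a variant of the distance-ratio metric of [17]. Theorem 1(a) parallels the commute-time bound of [18]. The hidden passages in Section 5.3 follow an idea from online motion planning [19].

Section 2 formulates the problem, and Section 3 constructs and analyzes the governor. Section 4 contains the main theorem and the pseudocode. Section 5 gives examples and lower bounds, and Section 6 concludes.

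*Notation.* The sampling period is $dt>0$, and $x_k=x(k\,dt)$, $v_k=v(k\,dt)$. The $i$th coordinate of $v$ is $[v]_i$, and $\mathbf e_i$ is the $i$th unit vector. Open and closed Euclidean balls are $B(z,\varrho)$ and $\bar B(z,\varrho)$. Lebesgue measure on $\mathbb R^m$ is scaled so that they have volume $\varrho^m$. Paths are parametrized by arc length $s$. We write $a\lesssim b$ if $a\le C^m b$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Problem Statement

The plant and its constraints are

$$\dot x=f(x,v),\qquad c_i(x,v)\ge0,\quad i=1,\dots,n_c,\tag{1}$$

with state $x\in\mathbb R^n$ and applied reference $v\in\mathbb R^m$. The first assumption collects the plant hypotheses of [1].

**Assumption 1.** For constant $v$, solutions converge to an equilibrium $\bar x_v$, and $\|\bar x_v-\bar x_{v'}\|\le\mu\|v-v'\|$ with $\mu>0$. There is a function $V$, non-increasing along these solutions, such that

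$$m_1\|x-\bar x_v\|^2\le V(x,v)\le m_2\|x-\bar x_v\|^2,\qquad 0<m_1\le m_2.$$

Put $M=\sqrt{m_2/m_1}$. For a fixed $\delta\ge0$, the set of admissible references is

$$\mathcal D=\{v:\ c_i(\bar x_v,v)>\delta\ \text{ for all } i\}.$$

It may be non-convex, non-smooth and unbounded.

**Assumption 2.** A 1-Lipschitz *clearance* $\sigma:\mathbb R^m\to\mathbb R$ is available with $\mathcal D=\{\sigma>0\}$. The constraints hold whenever $v\in\mathcal D$ and $\|x-\bar x_v\|\le\mu\sigma(v)$.

For continuous state constraints, one can take $\mu\sigma(v)$ to be the distance from $\bar x_v$ to $\{x:\min_i c_i(x)\le\delta\}$. On $\mathcal D$ this is the quantity $\bar\vartheta$ of [1]. If instead $|c_i(x,v)-c_i(x',v')|\le\ell(\|x-x'\|+\|v-v'\|)$, a closed-form choice is

$$\sigma(v)=\frac{\min_i c_i(\bar x_v,v)-\delta}{\ell(1+\mu)}.\tag{2}$$

For $v\in\mathcal D$, the dynamic safety margin is $\Delta(x,v)=m_1\mu^2\sigma(v)^2-V(x,v)$. The initial condition is assumed to satisfy

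$$v_0\in\mathcal D,\qquad \Delta(x_0,v_0)\ge0.\tag{3}$$

The next assumption is needed only for the time bounds.

**Assumption 3.** There are $M_0\ge1$ and $\lambda>0$ such that $\|x(t)-\bar x_v\|\le M_0e^{-\lambda t}\|x(0)-\bar x_v\|$ whenever $v\in\mathcal D$ is constant and $\Delta(x(0),v)\ge0$.

The corresponding time scale is

$$\tau=(2M+4)\big(dt+\lambda^{-1}\ln(2MM_0)\big).$$

For a desired reference $r\in\mathcal D$, define

$$R(v)=\|v-r\|+\sigma(r),\qquad U(v)=\frac{R(v)^2}{\sigma(v)},\qquad J=\ln\frac{R(v_0)^2}{\sigma(v_0)\,\sigma(r)}.\tag{4}$$

On $\mathcal D$ we have $\sigma\le R\le U$ and $R\ge\sigma(r)$. In particular, $J\ge0$.

**Definition 1.** Let $A\ge1$. A point $r\in\mathcal D$ is *$A$-accessible* if every $z\in\mathcal D$ is joined to $r$ by a path $\gamma:[0,L]\to\mathcal D$ with

$$L\le A\,R(z),\qquad \sigma(\gamma(s))\ge\min\{s,L-s\}/A.\tag{5}$$

**Remark 1.** Bounded Lipschitz domains are uniform [17, 20]. That is, for some $A_0$, any two points $z,r$ are joined by a path with $L\le A_0\|z-r\|$ whose boundary distance at $\gamma(s)$ is at least $\min\{s,L-s\}/A_0$.

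Suppose that $\sigma$ is given by (2), that $\mathcal D$ is bounded and connected, and that the maps $v\mapsto c_i(\bar x_v,v)$ are $C^1$. Suppose also that at each boundary point some direction has positive inner product with all active gradients (the Mangasarian–Fromovitz condition). Near that point, $\sigma$ increases along this direction at a rate bounded away from zero. Hence $\partial\mathcal D$ is locally a Lipschitz graph, and compactness gives $\sigma\ge c\operatorname{dist}(\cdot,\partial\mathcal D)$ on $\mathcal D$ for some $c\in(0,1]$. The single constant $A=A_0/c$ then works for every $r\in\mathcal D$.

**Problem 1.** Choose gains $\kappa_k$ and directions $\rho_k$ in the Euler update

$$v_k=v_{k-1}+dt\,\kappa_k\,\Delta(x_k,v_{k-1})\,\rho_k,\qquad k\ge1,\tag{6}$$

applied with a zero-order hold, so that: i) the constraints hold for all $t\ge0$; ii) $v$ settles at $r$ if $r$ is admissible; and iii) otherwise $v$ settles at a reference that is globally closest to $r$, up to a prescribed clearance. Bound the settling time $T$, the time from which $v$ equals its final value.

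## 3. Theoretical Analysis

Throughout this section, Assumptions 1 and 2 and condition (3) hold, and $r\in\mathcal D$.

The governor stores one *waypoint* $z$, initially $v_0$. The direction $\rho_k$ is the unit vector from $v_{k-1}$ to $z$, or zero if these coincide. With $e_k=\|x_k-\bar x_{v_{k-1}}\|$, the step length is

$$h_k=\begin{cases}\min\Big\{\|z-v_{k-1}\|,\ \dfrac{\mu\sigma(v_{k-1})-Me_k}{\mu(1+M)}\Big\}&\text{if }2Me_k\le\mu\sigma(v_{k-1}),\\[2mm]0&\text{otherwise.}\end{cases}\tag{7}$$

The fraction is the largest step allowed by [1, Eq. (19)] when $\bar\vartheta=\mu\sigma$. If $h_k>0$, then $V(x_k,v_{k-1})\le m_1\mu^2\sigma(v_{k-1})^2/4$, so the margin is positive and we set $\kappa_k=h_k/(dt\,\Delta(x_k,v_{k-1}))$. Otherwise $\kappa_k=0$. Thus (6) reads $v_k=v_{k-1}+h_k\rho_k$.

**Lemma 1.** *For any waypoints, $v(t)\in\mathcal D$ and $\Delta(x(t),v(t))\ge0$ for all $t\ge0$. If $v$ is at $z$ and a new waypoint $z'\in\bar B(z,\sigma(z)/2)$ is issued, then $v$ reaches $z'$ in finite time. Under Assumption 3 this takes at most $\tau-dt$.*

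*Proof.* If $h_k>0$, then $h_k\le\sigma(v_{k-1})/2$, so $v_k\in\mathcal D$. By (7),

$$M\|x_k-\bar x_{v_k}\|\le M(e_k+\mu h_k)\le\mu(\sigma(v_{k-1})-h_k)\le\mu\sigma(v_k).$$

Hence $V(x_k,v_k)\le m_1\mu^2\sigma(v_k)^2$. While $v$ is held, $\Delta$ does not decrease. This proves the first claim.

On the segment $[z,z']$ we have $\sigma\ge\sigma(z)/2$. Every nonzero step except the last therefore has length at least $\sigma(z)/(4+4M)$, and at most $2M+3$ steps are needed. Each occurs after a finite wait, because $x\to\bar x_v$ while $v$ is held. Since $\Delta\ge0$ implies $\|x-\bar x_v\|\le\mu\sigma(v)$, Assumption 3 bounds each wait by $dt+\lambda^{-1}\ln(2MM_0)$. ∎

It remains to select the waypoints. Fix $\alpha\in(0,1]$ and define on $\mathcal D$

$$\pi=R^{-m}U^{-\alpha}=\frac{\sigma^{\alpha}}{R^{m+2\alpha}},\qquad w=\sigma^m\pi.\tag{8}$$

The power of $R$ attracts toward $r$, and the power of $\sigma$ repels from the constraints.

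At each sample with $v_{k-1}=z\ne r$, the governor makes one *trial*. If $z$ lies in

$$\mathcal T=\{z\in\mathcal D:\|z-r\|\le\sigma(z)/2\},$$

the new waypoint is $r$. Otherwise a candidate $z'$ is drawn uniformly from $\bar B(z,\sigma(z)/2)$. It becomes the new waypoint with probability

$$a(z,z')=\frac12\min\Big\{1,\frac{\pi(z')\,\sigma(z)^m}{\pi(z)\,\sigma(z')^m}\Big\}\,\mathbf 1\big[\|z'-z\|\le\sigma(z')/2\big].\tag{9}$$

Until they enter $\mathcal T$, the waypoints after successive trials form a Markov chain that does not depend on the plant state.

We record its basic properties. Since $\sigma$ and $R$ are 1-Lipschitz and $\sigma\le R$, both stay within a factor 2 of their values at $z$ on $\bar B(z,\sigma(z)/2)$. Hence $U$, $\pi$ and $w$ are $\asymp$ their values at $z$ on that ball. Polar coordinates give, for $\varrho,\beta>0$,

$$\int_{\{R\ge\varrho\}}R^{-m-\beta}\,dv\le\frac m\beta\,\varrho^{-\beta},\qquad\text{so}\qquad \Pi:=\int_{\mathcal D}\pi\,dv\le\frac m\alpha\,\sigma(r)^{-\alpha}.\tag{10}$$

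Let $q(z,z')=(2/\sigma(z))^m a(z,z')$ on $\bar B(z,\sigma(z)/2)$, and $q=0$ elsewhere. The acceptance probability is $\bar a(z)=\int q(z,z')\,dz'\le1/2$. Every candidate within $\sigma(z)/3$ of $z$ passes the indicator in (9), so $\bar a\gtrsim1$. Without the terminal rule, the transition operator is

$$P\varphi(z)=(1-\bar a(z))\varphi(z)+\int q(z,z')\varphi(z')\,dz'.$$

The flux

$$F(z,z')=\pi(z)q(z,z')=2^{m-1}\min\Big\{\frac{\pi(z)}{\sigma(z)^m},\frac{\pi(z')}{\sigma(z')^m}\Big\}\mathbf 1\big[2\|z-z'\|\le\min\{\sigma(z),\sigma(z')\}\big]$$

is symmetric. Thus $P$ is self-adjoint on $L^2(\pi\,dv)$, whose inner product is written $\langle\cdot,\cdot\rangle$. It is positive semidefinite because $2P-I$ is also a reversible Markov operator. Its Dirichlet form is

$$\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle=\tfrac12\iint F(z,z')\big(\varphi(z)-\varphi(z')\big)^2dz\,dz'.$$

For the analysis only, choose a maximal set $\mathcal N\subset\mathcal D$ that contains $r$ and whose *cores* $B(p,\sigma(p)/100)$, $p\in\mathcal N$, are pairwise disjoint. Put

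$$b_p=B(p,\sigma(p)/40),\qquad B_p=B(p,\sigma(p)/5),\qquad \mathcal N(E)=\{p\in\mathcal N:b_p\cap E\ne\emptyset\}.$$

For $\varphi\in L^2(\pi\,dv)$, let $\varphi_p$ be its Lebesgue mean on $b_p$. Let $o_p$ be the root mean square of $\varphi(y)-\varphi(y')$ on $B_p\times B_p$.

**Lemma 2.** *The balls $b_p$ cover $\mathcal D$, and the following hold.*

*(a) $\sum_p w(p)\,o_p^2\lesssim\mathcal E(\varphi)$.*

*(b) If $\varphi=0$ on $\mathcal T$, and $E\subset\mathcal D$ is connected and contains $r$, then $|\varphi_z|\lesssim\sum_{p\in\mathcal N(E)}o_p$ for every $z\in\mathcal N(E)$.*

*(c) Let $\psi=1/w$, or $\psi=U^\beta$ with $0<\beta\le1$. For a path $\gamma$ in $\mathcal D$ starting at $z$,*

$$\sum_{p\in\mathcal N(\gamma)}\psi(p)\lesssim\psi(z)+\int_\gamma\frac{\psi}{\sigma}\,ds.$$

*Proof.* By maximality, each $v\in\mathcal D$ has a $p\in\mathcal N$ with

$$100\|v-p\|<\sigma(v)+\sigma(p)\le2\sigma(p)+\|v-p\|.$$

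Hence $v\in b_p$. If $v\in B_p$, then $\frac56\sigma(v)\le\sigma(p)\le\frac54\sigma(v)$, and the core of $p$ lies in $B(v,\sigma(v))$. Comparing volumes shows that $v$ belongs to at most $120^m$ of the balls $B_p$.

(a) For $y,y'\in B_p$ we have $2\|y-y'\|\le\frac45\sigma(p)\le\min\{\sigma(y),\sigma(y')\}$. Thus $F\gtrsim w(p)\sigma(p)^{-2m}$ on $B_p\times B_p$. Integrate and sum over $p$, using the overlap bound.

(b) If $b_p$ meets $b_{p'}$, then $\sigma(p')/\sigma(p)\in[1/2,2]$ and $b_{p'}\subset B_p$. Jensen's inequality gives $|\varphi_p-\varphi_{p'}|\lesssim o_p$. Since $E$ is connected, $z$ and $r$ are linked by a chain of distinct points of $\mathcal N(E)$ whose consecutive small balls meet. Finally, $b_r\subset\mathcal T$, so $\varphi_r=0$.

(c) The points $p$ with $z\in B_p$ contribute $\lesssim\psi(z)$. For every other $p\in\mathcal N(\gamma)$, the path has length at least $\sigma(p)/6$ inside $B_p$. The integral of $\psi/\sigma$ over that part is $\gtrsim\psi(p)$. Sum using the overlap bound. ∎

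The next lemma is the central estimate. Its constant is independent of the size of $\mathcal D$ and of the clearance at $r$.

**Lemma 3.** *If $r$ is $A$-accessible, there is $K$ with $1\le K\lesssim\alpha^{-2}A^{m+1+3\alpha}$ such that*

$$\langle\varphi,\varphi\rangle\le K\,\mathcal E(\varphi)$$

*for all $\varphi\in L^2(\pi\,dv)$ that vanish on $\mathcal T$.*

*Proof.* Put $\beta=\alpha/2$. For each $z\in\mathcal N$, fix a path $\gamma_z$ satisfying (5).

*Part I: the sum along one path.* Let $y=\gamma_z(s)$. Then

$$R(y)\le R(z)+L\le2A\,R(z).\tag{11}$$

If $s\le L/2$, put $u=s+\sigma(z)$. Since $\sigma(z)\le\sigma(y)+s$, condition (5) gives

$$\|y-z\|+\sigma(z)\le u\le3A\,\sigma(y),\qquad U(y)\le12A^3R(z)^2/u.\tag{12}$$

If $s>L/2$, put $u=L-s+\sigma(r)\le2AR(z)$. In the same way,

$$R(y)\le u\le3A\,\sigma(y),\qquad U(y)\le3Au.\tag{13}$$

In both cases $U(y)\le12A^3U(z)$. Integrating over $u\ge\sigma(z)$ in (12) and over $0<u\le2AR(z)$ in (13) yields

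$$\int_{\gamma_z}\frac{U^\beta}{\sigma}\,ds\le\frac{6A}{\beta}\big(12A^3U(z)\big)^\beta.\tag{14}$$

By Lemma 2(c),

$$\sum_{p\in\mathcal N(\gamma_z)}U(p)^\beta\lesssim\beta^{-1}A^{1+3\beta}U(z)^\beta.\tag{15}$$

*Part II: the paths through one ball.* Fix $p\in\mathcal N$ and let $Z_p=\{z\in\mathcal N:p\in\mathcal N(\gamma_z)\}$. We claim that

$$\sum_{z\in Z_p}w(z)U(z)^\beta\lesssim\beta^{-1}A^{m+3\beta}\,w(p)U(p)^\beta.\tag{16}$$

Note that $wU^\beta=(\sigma/R)^mU^{-\beta}$. For $z\in Z_p$, choose $y\in\gamma_z\cap b_p$. The values of $R$ and $U$ at $y$ and $p$ differ by a factor of at most 2. Part I therefore gives

$$R(z)\ge\frac{R(p)}{4A},\qquad U(z)\ge\frac{U(p)}{24A^3}.\tag{17}$$

- *Case I: $R(p)>8A\sigma(p)$.* Alternative (13) would give $R(p)\le4A\sigma(p)$, so (12) holds. Hence $\|z-p\|+\sigma(z)\le4A\sigma(p)$, and $R(z)\ge R(p)/2$. The cores of the points of $Z_p$ are disjoint and lie in $B(p,4A\sigma(p))$, so $\sum_{Z_p}\sigma(z)^m\lesssim A^m\sigma(p)^m$. These facts and the bound on $U(z)$ in (17) prove (16).

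- *Case II: $R(p)\le8A\sigma(p)$.* Use $U\ge R$ and compare each term with an integral over its core. By (17) and (10), the left side of (16) is at most
$$\sum_{Z_p}\frac{\sigma(z)^m}{R(z)^{m+\beta}}\lesssim\int_{\{R\ge R(p)/(8A)\}}R^{-m-\beta}dv\lesssim\frac1\beta\Big(\frac{A}{R(p)}\Big)^\beta.$$
In this case $U(p)\le8AR(p)$ and $1\le(8A\sigma(p)/R(p))^m$, which proves (16).

*Part III: summation.* The mean of $\varphi^2$ on $b_z$ is $\lesssim\varphi_z^2+o_z^2$, and $z\in\mathcal N(\gamma_z)$. Lemma 2(b), the Cauchy–Schwarz inequality, (15) and (16) give

$$\begin{aligned}\langle\varphi,\varphi\rangle&\lesssim\sum_z w(z)\Big(\sum_{p\in\mathcal N(\gamma_z)}o_p\Big)^2\\&\lesssim\frac{A^{1+3\beta}}{\beta}\sum_p\frac{o_p^2}{U(p)^\beta}\sum_{z\in Z_p}w(z)U(z)^\beta\lesssim\frac{A^{m+1+6\beta}}{\beta^2}\sum_p w(p)\,o_p^2.\end{aligned}$$

Lemma 2(a) completes the proof. ∎

We can now prove convergence.

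**Theorem 1.** *Let $r$ lie in the connected component of $\mathcal D$ containing $v_0$. Then $v$ settles at $r$ in finite time almost surely. Under Assumption 3, the following bounds hold.*

*(a) For any path from $v_0$ to $r$ of length $L$ on which $\sigma\ge\underline\sigma>0$,*

$$\mathbb E\,T\lesssim\tau\,\alpha^{-1}\,(1+L/\underline\sigma)^{m+1+2\alpha}.\tag{18}$$

*(b) If $r$ is $A$-accessible,*

$$\mathbb E\,T\lesssim\tau\,\alpha^{-3}A^{m+1+3\alpha}\,(1+J).\tag{19}$$

*Proof.* Let $N$ be the number of trials until the waypoint enters $\mathcal T$. By Lemma 1, $N<\infty$ implies $T<\infty$, and Assumption 3 gives $T\le(N+1)\tau$. We bound $\mathbb EN$ without using Assumption 3. A path as in (a) always exists, because the component is open and connected, so this also proves almost sure settling.

We may assume $v_0\notin\mathcal T$. The first acceptance takes $1/\bar a(v_0)\lesssim1$ trials on average. Let $g$ be the density of the first accepted point with respect to $\pi\,dv$, set to zero on $\mathcal T$. It vanishes outside $S_0=\bar B(v_0,\sigma(v_0)/2)$, and

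$$0\le g\lesssim1/w(v_0),\qquad\langle g,1\rangle\le1.$$

Let $P_0\varphi=\mathbf 1_{\mathcal D\setminus\mathcal T}\,P(\mathbf 1_{\mathcal D\setminus\mathcal T}\,\varphi)$. By self-adjointness, $\langle P_0^jg,1\rangle$ is the probability that the first accepted point and the next $j$ states all avoid $\mathcal T$. Therefore

$$\mathbb EN=\frac1{\bar a(v_0)}+\sum_{j\ge0}\langle P_0^jg,1\rangle.\tag{20}$$

(a) Let $\gamma$ be the path, and let $S=\bigcup_{z\in S_0}\bar B(z,\sigma(z)/2)$. Each $p\in\mathcal N(S)$ lies within $2\sigma(v_0)$ of $v_0$, with $\sigma(v_0)/5\le\sigma(p)\le3\sigma(v_0)$ and $w(p)\asymp w(v_0)$. Comparing core volumes gives $|\mathcal N(S)|\lesssim1$.

Put $X=1+2L/\underline\sigma$. On $\gamma$ we have $R/\sigma\le X$ and $R/\sigma(r)\le X$, so $1/w\le X^{m+2\alpha}\sigma(r)^\alpha$. Lemma 2(c) gives

$$\frac1{w(v_0)}\lesssim\mathcal R:=\sum_{p\in\mathcal N(S\cup\gamma)}\frac1{w(p)}\lesssim X^{m+1+2\alpha}\sigma(r)^\alpha.\tag{21}$$

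For $\theta\in(0,1)$, let $G=\sum_j\theta^jP_0^jg$ and $H=\sup G<\infty$. Then $G\ge0$ vanishes on $\mathcal T$ and satisfies $G=g+\theta P_0G$. Hence

$$\mathcal E(G)\le\langle G,G-\theta P_0G\rangle=\langle G,g\rangle\le H.$$

Outside $S_0$ we have $G\le\theta H$, so $H=\sup_{S_0}G$. For $z\in S_0$, the inequality $G\le g+PG$ gives

$$\bar a(z)G(z)\le g(z)+\int q(z,z')G(z')\,dz'\lesssim\mathcal R+\max_{p\in\mathcal N(S)}G_p.$$

Apply Lemma 2(b) with $E=S\cup\gamma$, then Cauchy–Schwarz, then Lemma 2(a). This shows that the maximum is $\lesssim\sqrt{\mathcal R\,\mathcal E(G)}$. Thus $H\lesssim\mathcal R+\sqrt{\mathcal RH}$, which implies $H\lesssim\mathcal R$. It follows that

$$\sum_j\theta^j\langle P_0^jg,1\rangle=\langle G,1\rangle\lesssim\mathcal R\,\Pi.$$

Let $\theta\uparrow1$ and use (10), (20) and (21) to obtain (18).

(b) Since $P_0$ is positive semidefinite, Lemma 3 gives $\|P_0\|\le1-1/K$. Hence

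$$\langle P_0^jg,1\rangle\le\min\{1,Ye^{-j/K}\},\qquad Y^2=\max\{1,\langle g,g\rangle\Pi\}.$$

The sum in (20) is therefore at most $1+K(1+\ln Y)$. We have $\langle g,g\rangle\lesssim1/w(v_0)$, and (10) gives

$$\frac{\Pi}{w(v_0)}\le\frac m\alpha\Big(\frac{R(v_0)}{\sigma(v_0)}\Big)^m\Big(\frac{U(v_0)}{\sigma(r)}\Big)^\alpha\le\frac m\alpha\,e^{(m+1)J}.$$

So $1+\ln Y\lesssim\alpha^{-1}(1+J)$, and (19) follows. ∎

Randomness affects the arrival time, but not safety.

**Theorem 2.** *In every realization, the constraints in (1) hold for all $t\ge0$, including between samples.*

*Proof.* By Lemma 1, $v(t)\in\mathcal D$ and

$$m_1\|x(t)-\bar x_{v(t)}\|^2\le V(x(t),v(t))\le m_1\mu^2\sigma(v(t))^2.$$

Assumption 2 now applies. ∎

## 4. Discrete-Time ERG for Non-Convex Constraints

One more step is needed when $r\notin\mathcal D$. Fix $\epsilon>0$ such that $\mathcal D_\epsilon=\{\sigma\ge\epsilon\}$ is nonempty, and put $d=\operatorname{dist}(r,\mathcal D_\epsilon)$ and $\eta=\epsilon/(2\sqrt m)$.

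While holding $v=v_0$, the governor *scans* the lattice $r+\eta\mathbb Z^m$, one point per sample, in shells of increasing maximum-norm distance from $r$. It stores the point with $\sigma\ge\epsilon/2$ that is nearest to $r$ so far. It stops when the radius of the next shell exceeds the distance of the stored point. That point, $r^*$, then replaces $r$.

**Theorem 3 (main result).** *Let Assumptions 1 and 2 and condition (3) hold. For every $dt>0$ and $\alpha\in(0,1]$, Algorithm 1 has the following properties.*

1. *The constraints hold for all $t\ge0$ in every realization.*
2. *If $r$ lies in the component of $\mathcal D$ containing $v_0$, then almost surely $v$ settles at $r$ in finite time and $x(t)\to\bar x_r$. Under Assumption 3, bound (18) holds. If in addition $r$ is $A$-accessible, then, with an absolute constant $C$,*
$$\mathbb E\,T\le C^m\,\tau\,\alpha^{-3}A^{m+1+3\alpha}\Big(1+\ln\frac{(\|v_0-r\|+\sigma(r))^2}{\sigma(v_0)\,\sigma(r)}\Big).$$
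3. *If $r\notin\mathcal D$, $\mathcal D$ is connected and $\mathcal D_\epsilon\ne\emptyset$, the scan ends within $(1+4\sqrt m\,d/\epsilon)^m$ samples. It returns $r^*$ with*
$$\epsilon/2\le\sigma(r^*)<\epsilon,\qquad\|r^*-r\|\le\min_{v\in\mathcal D_\epsilon}\|v-r\|.$$
*From then on, property 2 holds with $r^*$ in place of $r$.*

*Proof.* Properties 1 and 2 follow from Theorems 1 and 2 and Assumption 1.

For property 3, let $y\in\mathcal D_\epsilon$ be nearest to $r$. Since $\sigma(r)\le0$, we have $d\ge\epsilon$. Move $y$ toward $r$ by $\epsilon/4$ and round to the lattice, which moves it by at most a further $\epsilon/4$. The result has $\sigma\ge\epsilon/2$ and lies within $d$ of $r$. Hence only shells of radius at most $d$ are scanned, and these contain at most $(1+2d/\eta)^m$ points.

The output is a nearest lattice point with $\sigma\ge\epsilon/2$, so $\|r^*-r\|\le d$. Since $r^*\ne r$, it has a lattice neighbor closer to $r$, and that neighbor has $\sigma<\epsilon/2$. Thus $\sigma(r^*)<\epsilon/2+\eta\le\epsilon$. Condition (3) persists during the scan, so property 2 applies afterwards. ∎

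**Remark 2.** In [1], a reference is strictly admissible if all $c_i(\bar x_v,v)\ge\xi$, where $\xi>\delta$. With (2) and $\epsilon=(\xi-\delta)/(\ell(1+\mu))$, these references form $\mathcal D_\epsilon$. Property 3 then gives $\delta<\min_ic_i(\bar x_{r^*},r^*)<\xi$, as required in [1].

The gain condition of [1] is only an upper bound. It allows $\kappa\equiv0$, so it cannot imply convergence by itself. No theorem of [1] has been used here.

### 4.1. Features of the Governor

**Algorithm 1.** Set $z\gets v_0$. If $\sigma(r)\le0$, run the scan and set $r\gets r^*$. At each later sample, do the following.

1. If $v_{k-1}=z\ne r$, make a trial:
   - if $\|z-r\|\le\sigma(z)/2$, set $z\gets r$;
   - otherwise draw $z'$ uniformly from $\bar B(z,\sigma(z)/2)$ and set $z\gets z'$ with probability (9).
2. Compute the direction $\rho_k$ toward $z$ and the step $h_k$ from (7).
3. Apply $v_k=v_{k-1}+h_k\rho_k$.

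Each sample uses at most two evaluations of $\sigma$ and no gradients. Between samples the governor stores $O(m)$ numbers. It needs no map, no path, and no knowledge of $A$ or $\lambda$. In exchange, the reference does not approach $r$ monotonically.

Randomness can be removed, at the price of storing a string of moves and accepting a much larger constant.

**Proposition 1.** *Properties 1 and 3 of Theorem 3, and finite-time settling in property 2, can also be obtained with a deterministic waypoint rule. For this rule, (18) and (19) are replaced by the following bound: under Assumption 3, if the target is $A$-accessible, then $T\le C(m,A)\,\tau\,(1+J)$.*

*Proof.* Fix a finite $\frac14$-net of $\bar B(0,1)$. A word $u_1u_2\cdots$ over this net generates the points $y_0=z$ and $y_{i+1}=y_i+\sigma(y_i)u_{i+1}/2$.

Holding $v=z$, test words in order of length, at one evaluation of $\sigma$ per sample. Stop when an endpoint lies in $\mathcal T$ or has $U\le U(z)/2$. Follow the points of that word as waypoints, and repeat. From $\mathcal T$, go to $r$. Since $U\ge\sigma(r)$, there are at most $1+J/\ln2$ rounds.

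To see that each round ends, take a path $\gamma$ from $z$ to $r$. Put $s_0=0$ and $s_{i+1}=\min\{L,s_i+\sigma(y_i)/4\}$. If $\|y_i-\gamma(s_i)\|\le\sigma(y_i)/4$, then $\gamma([s_i,s_{i+1}])\subset\bar B(y_i,\sigma(y_i)/2)$. Some letter therefore gives

$$\|y_{i+1}-\gamma(s_{i+1})\|\le\sigma(y_i)/8\le\sigma(y_{i+1})/4.$$

Along the resulting word, $\sigma(y_i)\ge\frac45\min_\gamma\sigma$. So $s_i$ reaches $L$, and then $y_i\in\mathcal T$.

If $r$ is $A$-accessible, choose $\gamma$ as in (5). An index with $y_i\notin\mathcal T$ has $s_{i+1}-s_i=\sigma(y_i)/4$. If also $U(y_i)>U(z)/2$, this arc contributes $\gtrsim U(z)^\beta$ to (14), where we take $\beta=1/2$. Hence a successful word has length bounded in terms of $m$ and $A$, and Lemma 1 gives the time bound. Safety and the scan are unchanged. ∎

## 5. Analytical Examples

The examples below are treated by proof; no simulations are reported.

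### 5.1. Passing a Flat Obstacle

Let $\dot x=v-x$ in $\mathbb R^2$, with $V=\|x-v\|^2$, $r=(3,0)$ and $0<\delta<\xi<1$. The constraints are

$$c_1(x)=\operatorname{dist}\big(x,\{0\}\times[-1,1]\big)-1,\qquad c_2(x)=10-\|x\|.$$

Consider the open set $W=\{v:-5<[v]_1<-1-\delta,\ |[v]_2|<1\}$.

In $W$, any non-negative gain allowed in [1] gives a step of at most half the distance to the line $[v]_1=-1-\delta$. Outside the repulsion layer, the step points toward $r$. Inside it, where $[v]_1>-1-\xi$, the step is shorter than $1/2$ and its second coordinate points toward the axis. So that scheme never leaves $W$ and does not reach $r$.

Here $\mathcal D$ is a bounded connected Lipschitz domain, and $\sigma=\min\{c_1,c_2\}-\delta$ equals the boundary distance on it. By Remark 1 and Theorem 3, Algorithm 1 reaches $r$ in expected time $O(1+J)$ from every initial condition satisfying (3).

### 5.2. Governing a First-Order System

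Given a 1-Lipschitz function $\sigma$, consider

$$\dot x=-\lambda(x-v),\qquad x(0)=v_0,\qquad c(x,v)=\sigma(v)-\|x-v\|\ge0.\tag{22}$$

Assumptions 1–3 hold with $\delta=0$ and $\mu=M=M_0=1$. The factor $J$ is needed here even with continuous-time updates and full knowledge of the constraints.

**Proposition 2.** *Let $\sigma$ be $\frac12$-Lipschitz and $v_0,r\in\mathcal D$. Every piecewise continuous reference that satisfies (22) and $v(T)=r$ has $T\ge(J-3)/(2\lambda)$.*

*Proof.* The constraint gives $\sigma(v)\le\sigma(x)+\sigma(v)/2$, so $\sigma(v)\le2\sigma(x)$. For any fixed $y\in\mathcal D$,

$$\|\dot x\|\le2\lambda\sigma(x)\le\lambda\big(2\sigma(y)+\|x-y\|\big).$$

Thus the logarithm of $2\sigma(y)+\|x(t)-y\|$ is $\lambda$-Lipschitz in $t$. Also, $\|x(T)-r\|\le\sigma(r)$.

For $y=r$, this expression starts at a value at least $R(v_0)$ and ends at a value at most $3\sigma(r)$. For $y=v_0$, it starts at $2\sigma(v_0)$ and ends at a value at least $\sigma(v_0)+\|v_0-r\|/2\ge R(v_0)/3$. Adding the two resulting bounds gives $2\lambda T\ge J-\ln18$. ∎

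### 5.3. Crossing Nested Mazes

Call a governor *$n_q$-local* if it learns about $\sigma$ only through at most $n_q$ queries per sample. A query may be made at any point and reveals the germ of $\sigma$ there, hence its value and any derivatives. The governor may be randomized and may have unlimited memory and computing power.

**Proposition 3.** *Let $m\ge2$, let $\nu$ be a positive multiple of 4, and let $n_s\ge1$ be an integer. There is a finite family of systems (22) with common $v_0$ and $r$, in which $r$ is $A$-accessible and*

$$A=260\sqrt m\,\nu,\qquad J\le n_s+2\ln(30\nu).$$

*For any $n_q$-local governor that is almost surely safe on every member, the time $T$ to settle at $r$ satisfies, on some member,*

$$\mathbb E\,T\ge\Big(\frac{n_s\nu^m}{8n_q}-1\Big)dt.$$

*Proof.* *Part I: construction.* In the cube $[1,2]\times[0,1]^{m-1}$, define two combs.

- The left comb is the face $[v]_1=1$ together with the sheets $\{[v]_2=i/\nu,\ [v]_1\le7/4\}$ for even $i$.
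- The right comb is the face $[v]_1=2$ together with the sheets $\{[v]_2=i/\nu,\ [v]_1\ge5/4\}$ for odd $i$.

The combs are $1/\nu$ apart. A *rung* is a segment $[y,y+\mathbf e_2/\nu]$ in the cube with $y\in\nu^{-1}\mathbb Z^m$, $5/4\le[y]_1\le7/4$ and $\nu[y]_2$ even. Each rung joins the two combs. There are $n_r\ge\nu^m/4$ rungs, at mutual distance at least $1/\nu$.

For $j=0,\dots,n_s-1$, let the stage $\Sigma_j$ be $2^j$ times the union of both combs and one chosen rung. Put $\varrho_j=2^j/(20\nu)$ and

$$\sigma(v)=\max\Big\{-\varrho_0,\ \max_j\big(\varrho_j-\operatorname{dist}(v,\Sigma_j)\big)\Big\},\qquad r=\mathbf e_1,\qquad v_0=2^{n_s}\mathbf e_1.$$

The family consists of all choices of rungs. We have $\sigma(r)=\varrho_0$, $\sigma(v_0)=\varrho_{n_s-1}$ and $R(v_0)\le2^{n_s}$. This gives the bound on $J$.

*Part II: accessibility.* Let $z\in\mathcal D$, and write $\sigma(z)=\varrho_j-\|z-p\|$ with $p\in\Sigma_j$. Go straight from $z$ to $p$; on this segment $\sigma\ge s$. From $p$, at most six segments in $\Sigma_j$ lead to $2^j\mathbf e_1$. If $j\ge1$, this point lies in $\Sigma_{j-1}$, and we continue in the same way to $r$.

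While the path is in $\Sigma_i$, its remaining length is at most $12\sqrt m\,2^i$, and $\sigma\ge\varrho_i$. Its total length is at most $13\sqrt m\,2^j=A\varrho_j$. Finally, $R(z)\ge\varrho_j$: this is clear for $j=0$, and for $j\ge1$ we have $\|z-r\|\ge2^j-1-\varrho_j\ge\varrho_j$. Thus (5) holds.

*Part III: counting queries.* The *zone* of a possible rung of stage $j$ is its closed $2\varrho_j$-neighborhood. All zones are disjoint, and a rung affects $\sigma$ only inside its zone.

Fix the governor's random seed, a stage $j$, and the rungs of the other stages. We may assume that the governor is safe and settles at $r$ on every member. Let $\sigma^\circ$ be the function obtained when stage $j$ has no rung. The set $\{\sigma^\circ\ge0\}$ splits into two disjoint compact sets. One surrounds the left comb of stage $j$ and the lower stages, and contains $\bar B(r,\sigma(r))$. The other surrounds the right comb and the higher stages, and contains $v_0$.

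The constraint in (22) implies $\sigma(x(t))\ge0$. By time $T$, the state must therefore visit a point where $\sigma^\circ<0$, and this point lies in the zone of the true rung.

By time $T$, the governor must have queried either the true zone or all the other $n_r-1$ zones of stage $j$. Otherwise, moving the rung to another unqueried zone would leave the trajectory unchanged on $[0,T]$ and make it unsafe.

Rank the zones of stage $j$ by their first query when all answers come from $\sigma^\circ$, placing unqueried zones last. The actual run agrees with that run until the true zone is queried. If the true zone has rank $i$, at least $\min\{i,n_r-1\}$ queries are thus made in the zones of stage $j$. The average of this number over $i$ is at least $n_r/2$.

Now choose all rungs independently and uniformly, sum over the stages, and average over the seed. The expected number of queries by time $T$ is at least $n_s\nu^m/8$. At most $n_q(1+T/dt)$ queries are made by then, which proves the claim. ∎

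For $n_s\ge\ln\nu$, Proposition 3 gives $\mathbb ET\ge(c_mA^mJ/n_q-1)\,dt$, where $c_m>0$ depends only on $m$. For $n_s=1$, there is a connecting path with $L/\underline\sigma\le120\sqrt m\,\nu$. Hence, for $m\ge2$ and fixed $n_q$, no $n_q$-local governor satisfies (18) or (19) with an exponent smaller than $m$.

## 6. Conclusion

With a Lipschitz clearance and a Metropolis choice of direction, the discrete-time ERG no longer needs convexity. It remains closed-form and always safe, and it almost surely reaches any reference in the same admissible component in finite time. For exponentially stable plants and $A$-accessible references, its expected settling time is linear in the logarithmic quantity $J$. That order cannot be improved in general.

The dependence on $A$ is not fully settled: the upper bound has exponent $m+1+3\alpha$ and the lower bound has exponent $m$. The constants $C^m$ have not been optimized, and the scan for an inadmissible reference is polynomial, not logarithmic, in $1/\epsilon$.
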